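# The Factor Zoo with Binary Trees: Dimension-Free Rates and Significance Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fallahgoul, Franstianto and Lin (2023) base a significance test on two conditions: the regression function is computed by a binary tree, and its sensitivities to the $d$ covariates have a bounded sum. We prove that these conditions alone make the required network size independent of $d$ and of the depth of the tree. The node functions need only be continuous. With independent covariates, $O(\epsilon^{-2})$ weights give $L^2$ error $\epsilon$. The minimax estimation error in high dimensions is then of exact order $(\log d/n)^{1/4}$, as it is for linear models under the same bound. With arbitrarily dependent covariates, $\exp\{O(\log^3(1/\epsilon))\}$ weights suffice, so uniform consistency is possible exactly when $\log d=o(n)$. We also construct a simultaneous gradient test and show that its detection rate is minimax optimal for independent covariates.

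**Keywords:** Asset Pricing; Compositional Functions; Minimax Rates; Neural Networks; Variable Significance Test

**JEL classification:** C12; C14; C45.

## 1 Introduction

How many firm characteristics can a nonlinear model of expected returns afford? For linear models the answer is known. If the absolute coefficients have a bounded sum, then $n$ observations give error of order $(\log d/n)^{1/4}$, and $d$ may be nearly exponential in $n$. Neural networks are fitted to hundreds of predictors in practice (Gu et al., 2020), but the theory of compositional targets usually holds the dimension and the composition structure fixed.

Fallahgoul, Franstianto and Lin (2023), henceforth FFL, assume that the target has a binary tree structure and that $\sum_j\|\partial_jf_\star\|_\infty$ is bounded. They invoke a bound of $O(d\epsilon^{-2})$ network units for accuracy $\epsilon$. Their estimation bound is of larger order than $n^{-1/4}$, with a constant that depends on $d$. Their application has up to 702 predictors.

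We show that the same two assumptions give much more.

1. For independent covariates, the factor $d$ can be deleted. An unknown tree of any depth, with unknown nonlinear nodes, has the same minimax estimation rate as a linear model.
2. For every covariate distribution, the required network size is still independent of dimension and depth.
3. The gradient statistic of one fitted network tests all covariates simultaneously. In the independent case, no test has a better detection rate.

The proofs rest on an accounting identity. After reparametrization, each node adds or subtracts its two inputs and applies a monotone correction. A correction of size $\lambda$ shortens the range of the node by an amount of order $\lambda$. Range is created only at the leaves, so all the corrections in the tree together are bounded by the total sensitivity of the target.

### 1.1 Literature review

#### 1.1.1 Contribution to neural network theory

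The closest result is Theorem 2 of Poggio et al. (2017). It gives $O(d\epsilon^{-2})$ units in the supremum norm when every node lies in a unit ball of $C^1$. Our class contains theirs and places no norm restriction on the nodes. Bachmayr et al. (2021) show how node-by-node bounds grow exponentially with depth once the Lipschitz constants of the nodes exceed one. The rates of Schmidt-Hieber (2020) and Kohler and Langer (2021) have constants that depend on the composition structure, and the tree bounds of Kocabay et al. (2026) lose a factor at each level. Farhoodi et al. (2019) characterize analytic tree functions by differential equations.

A second literature controls networks through norms of their weights (Barron, 1993; Golowich et al., 2018; Barron and Klusowski, 2018; Nakhleh and Nowak, 2026). It concerns prescribed univariate activations and does not cover unknown bivariate nodes. Under product measures, Lipschitz functions of our kind are known to be close to functions of few coordinates (see Austin, 2016, for a stronger statement). That reduction still leaves about $\epsilon^{-2}$ coordinates. Our first theorem therefore has only a constant number of weights, on average, to spend on each remaining node.

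We use several standard devices: arc length parametrization (Burago et al., 2001), dithered and nonuniform quantization (Gray and Neuhoff, 1998), and complexity penalties (Barron, 1991). The proof for dependent covariates borrows path-following Newton steps from Nesterov and Nemirovskii (1994). Its nested sampling is in the spirit of E et al. (2019).

#### 1.1.2 Contribution to asset pricing

The squared-gradient statistic is due to Horel and Giesecke (2020). Fan et al. (2024) smooth a fitted network before differentiating it, and we follow that idea. Their regression involves one candidate variable and a fixed number of factors. Lundborg et al. (2024) obtain minimax significance tests for smooth functions in fixed dimension. Our test conditions on all the other covariates, whose number may far exceed the sample size. We do not use the limit distribution stated by FFL.

Section 2 gives the model and the estimator. Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

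## 2 The setting

### 2.1 Regression framework and tree structure of the target

We observe $n$ independent copies of $(X,Y)$, where $X$ has law $P$ on $[0,1]^d$ and $d\ge2$. We write $\|\cdot\|$ for the norm of $L^2(P)$ and fix $M\geq1$.

**Assumption 2.1.** *We have $|Y|\le1$ and $\mathbb E[Y\mid X]=f_\star(X)$, with $\|f_\star\|_\infty\le1$.*

**Assumption 2.2.** *There are numbers $a_j\ge0$ with $\sum_ja_j\le M$ such that*
$$|f_\star(x)-f_\star(x')|\le\sum_{j=1}^da_j|x_j-x_j'|\qquad\text{for all }x,x'.$$

For differentiable targets this is condition (2) of FFL, up to normalization.

**Assumption 2.3.** *There is a rooted binary tree with one leaf for each covariate, and a continuous function $g_v:\mathbb R^2\to\mathbb R$ at each internal node $v$, with the following property. If leaf $j$ outputs $x_j$, and a node $v$ with children $l,r$ outputs $h_v=g_v(h_l,h_r)$, then the root outputs $f_\star$.*

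This is nested separability in the sense of Leontief (1947). The tree, the functions $g_v$ and the numbers $a_j$ are all unknown. Let $\mathcal F_d$ be the class of functions bounded by one that satisfy Assumptions 2.2 and 2.3.

### 2.2 The hypotheses

For each $j$ in a set $\mathcal J\subseteq\{1,\dots,d\}$, we test
$$\mathcal H_{0,j}:\ \zeta_j=0,\qquad\text{where }\ \zeta_j=\mathbb E\big[(\partial_jf_\star(X))^2\big].$$
The next assumption is needed only for testing. Fix $s>1$ and $\kappa\ge1$, and put $m_s=\lceil s\rceil-1$.

**Assumption 2.4.** *For each $j\in\mathcal J$, the derivatives of $f_\star$ in $x_j$ up to order $m_s$ are bounded by $M$, and the last is $(s-m_s)$-Hölder in $x_j$ with constant $M$. Given the other covariates, $X_j$ has a density on $[0,1]$ between $1/\kappa$ and $\kappa$.*

Throughout, $c$ and $C$ denote positive constants depending at most on $M$, $s$, $\kappa$ and the level $\alpha\in(0,1)$. They never depend on $n$, $d$ or the tree.

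### 2.3 Neural networks and the estimator

A network is a finite acyclic graph of units. Each unit computes an affine function of covariates and earlier units, possibly followed by $\tanh$. The final output is truncated to $[-1,1]$. The *size* of a network is its number of nonzero weights and biases. A weight has *$q$ bits* if it is an integer multiple of $2^{-q}$ with absolute value at most $2^q$.

Encode a network by listing its connections and weights in a prefix code. The code lengths $\ell(g)$ satisfy $\sum_g2^{-\ell(g)}\le1$. A network of size at most $S$ with $q$-bit weights has
$$\ell(g)\le CS\{q+\log(Sd)\}.\tag{1}$$
The estimator is penalized least squares over all encoded networks:
$$\hat f_n\in\arg\min_g\ \frac1n\sum_{i=1}^n(Y_i-g(X_i))^2+\frac{25\,\ell(g)}n.\tag{2}$$
It uses no knowledge of $P$, $M$ or the tree.

## 3 Inference for binary tree targets

### 3.1 Approximation and consistency

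In the first two theorems, $f\in\mathcal F_d$, $0<\epsilon<1/2$, and all weights have $C\log(d/\epsilon)$ bits.

**Theorem 3.1.1 (Independent covariates).** *If $P$ is a product measure, there is a network $g$ of size at most $C\epsilon^{-2}$ with $\|g-f\|\le\epsilon$.*

**Theorem 3.1.2 (Dependent covariates).**

*(i) For every $P$, there is a network $g$ of size at most $\exp\{C\log^3(1/\epsilon)\}$ with $\|g-f\|\le\epsilon$.*

*(ii) Suppose the covariates form independent groups of at most $b$ members, which need not be related to the tree. Then size $Ck\epsilon^{-2}\log k$ also suffices, where $k=\min\{d,b\lceil\epsilon^{-2}\rceil\}$.*

The choice $b=d$ in (ii) places no restriction on $P$.

**Theorem 3.1.3 (Estimation rate).** *Let Assumptions 2.1–2.3 hold and let $\log d\le n$. With probability at least $1-\alpha$, we have $\|\hat f_n-f_\star\|\le Cr_n$. Here $r_n$ is the minimum of one and any applicable entry below.*

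| Covariates | Rate |
|---|---|
| independent | $\{\log(nd)/n\}^{1/4}$ |
| independent groups of at most $b$ members | $\min\big[\{d\log^2(nd)/n\}^{1/4},\ \{b\log^2(nd)/n\}^{1/6}\big]$ |
| arbitrary | $\exp\{-c\log^{1/3}(n/\log d)\}$ |

**Remark 3.1.1.** The tree assumption is essential. Let $P$ be uniform on $e^{cd}$ points of $\{0,1\}^d$ at mutual Hamming distance at least $d/4$. Every labeling of these points by $\pm1/8$ extends to a function satisfying Assumption 2.2 with $a_j=1/d$. Without the tree, consistency therefore needs exponentially many observations in $d$.

Binary nodes are also the limit for the rate $n^{-1/4}$. One ternary node can compute any Lipschitz function of three variables, for which the minimax rate is $n^{-1/5}$.

### 3.2 The significance test

Put $\delta=r_n^{1/s}/2$. Choose $\gamma_0,\dots,\gamma_{m_s}$ so that $\sum_i\gamma_i\,p(i/m_s)=p'(0)$ for all polynomials $p$ of degree at most $m_s$. Let $\mathbf e_j$ be the $j$th unit vector. Set $\delta_x=\delta$ if $x_j\le1/2$, and $\delta_x=-\delta$ otherwise. Define
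$$D_jg(x)=\frac1{\delta_x}\sum_{i=0}^{m_s}\gamma_i\,g\Big(x+\frac{i\,\delta_x}{m_s}\,\mathbf e_j\Big),\qquad \hat\zeta_j=\frac1n\sum_{i=1}^n\big(D_j\hat f_n(X_i)\big)^2 .$$
This is the statistic of FFL with a difference quotient in place of the derivative. It needs neither refitting nor sample splitting.

**Theorem 3.2.1 (Simultaneous significance test).** *Under the conditions of Theorem 3.1.3 and Assumption 2.4, there is a constant $C_0=C_0(M,s,\kappa,\alpha)$ such that, with probability at least $1-\alpha$,*
$$\max_{j\in\mathcal J}\big|\hat\zeta_j^{1/2}-\zeta_j^{1/2}\big|\le C_0r_n^{1-1/s}.$$
*Reject $\mathcal H_{0,j}$ when $\hat\zeta_j>C_0^2r_n^{2-2/s}$. With the same probability, no true null is rejected, and every $j\in\mathcal J$ with $\zeta_j>4C_0^2r_n^{2-2/s}$ is detected.*

### 3.3 Optimality

**Theorem 3.3.1 (Lower bounds).** *Let $P$ be uniform, let $n^2\le d\le e^n$, and let $n\to\infty$.*

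*(i) For every estimator $\tilde f$, there is a model with a linear target $f_\star\in\mathcal F_d$ under which $\|\tilde f-f_\star\|\ge c(\log d/n)^{1/4}$ with probability at least $1/2-o(1)$.*

*(ii) Every level-$\alpha$ test of $\mathcal H_{0,1}$ has power at most $\alpha+o(1)$ against some model satisfying Assumptions 2.1–2.4 with*
$$\zeta_1\ge c(\log d/n)^{(s-1)/(2s)}.$$

In this range of $d$, both bounds match the upper bounds for independent covariates up to constants. Part (i) is the familiar rate for $\ell_1$-bounded linear regression (Raskutti et al., 2011). Together with Theorem 3.1.3, it shows that consistency uniformly over $\mathcal F_d$ and over all $P$ is possible if and only if $\log d=o(n)$.

## 4 Conclusion

A bound on total sensitivity limits the total nonlinearity of a binary tree, however deep the tree is. Such targets can therefore be estimated, and their covariates tested, with nearly exponentially many predictors.

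The rates are shown to be sharp only for independent covariates. Whether $(\log d/n)^{1/4}$, or any power of $\log d/n$, holds for every design remains open. The results concern independent observations and the global minimizer in (2), so they do not address panel dependence or computation. The critical value in Theorem 3.2.1 is conservative.

# Appendix

## A Preliminaries

In Appendices A–C we divide $f$ by $2M$ and enlarge the $a_j$, so that $a_j>0$ and $\sum_ja_j\le1$. It suffices to treat small $\epsilon$ and to obtain error $C\epsilon$.

Write $u\preceq v$ if $u$ belongs to the subtree rooted at $v$. Let $A_v$ be the set of leaves of that subtree, and put $W_v=\sum_{j\in A_v}a_j$. In sums attached to a node, the index $c$ runs over its two children.

### A.1 The nonlinearity budget

**Lemma A.1.** *On the same tree, $f$ has a representation $f=\mathrm{const}+h_{\mathrm{root}}$ with $h_j=a_jx_j$ and $h_v=g_v(h_l,h_r)$. Each $g_v:\mathbb R^2\to\mathbb R$ is 1-Lipschitz in each argument and has the form*
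$$g_v(p)=\sigma_lp_l+\sigma_rp_r-e_v(p),\qquad\sigma_l,\sigma_r\in\{-1,1\}.$$
*The function $\sigma_ce_v$ is nondecreasing in $p_c$, and there are numbers $\lambda_v$ with*
$$0\le e_v\le2\lambda_v,\qquad \Lambda_v:=\sum_{u\preceq v,\ u\text{ internal}}\lambda_u\le W_v.\tag{A.1}$$
*In particular, $|h_v|\le3W_v$.*

*Proof. Step I: Arc length.* Start from the representation in Assumption 2.3. Write $f=G_v(h_v,z)$, where $z$ collects the covariates outside $A_v$. For $y,y'$ in the range of $h_v$, which is a compact interval, put
$$\pi_v(y,y')=\sup_z|G_v(y,z)-G_v(y',z)|.$$
Let $L_v(y,y')$ be the supremum of $\sum_i\pi_v(y_{i-1},y_i)$ over finite monotone sequences from $y$ to $y'$. This length is additive over adjacent intervals. At a leaf, $L_j(y,y')\le a_j|y-y'|$.

Fix an attainable value of $h_r$, and let $\theta$ be $g_v$ as a function of its first argument. Then $\pi_v(\theta(t),\theta(t'))\le\pi_l(t,t')$. Take a monotone sequence from $\theta(t)$ to $\theta(t')$. By the intermediate value theorem, the points at which $\theta$ first attains its terms, moving from $t$ to $t'$, also form a monotone sequence. Hence $L_v(\theta(t),\theta(t'))\le L_l(t,t')$. The same holds for the second argument, so
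$$L_v(g_v(p),g_v(p'))\le L_l(p_l,p'_l)+L_r(p_r,p'_r).$$
By induction all these lengths are finite.

Replace the output of leaf $j$ by $a_jx_j$. Replace the output of each internal node other than the root by $L_v(\min h_v,h_v)$, and keep $f$ at the root. The new outputs satisfy
$$|h_v(x)-h_v(x')|\le|h_l(x)-h_l(x')|+|h_r(x)-h_r(x')|.$$
Thus $h_v$ is a function of $(h_l,h_r)$, again called $g_v$, that is 1-Lipschitz in each argument. Its domain is a full rectangle because $A_l$ and $A_r$ are disjoint.

*Step II: Lost length.* Let $w_v$ be the length of the range of $h_v$, and put $\lambda_v=w_l+w_r-w_v\geq0$. The sum telescopes to $\Lambda_v=W_v-w_v$.

Let $g_v$ attain its minimum at $p$ and its maximum at $q$. Then $|q-p|_1\ge w_v$. Let $\sigma_c$ be the sign of $q_c-p_c$, with either sign in case of a tie. Put $e_v(z)=\sigma\cdot z-g_v(z)$. The slopes of $\sigma_ce_v$ in $z_c$ lie in $[0,2]$. So $e_v$ takes its extreme values at the corners $z^-$ and $z^+$ that minimize and maximize $\sigma\cdot z$. Moreover,
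$$|z^+-q|_1+|p-z^-|_1=w_l+w_r-|q-p|_1\le\lambda_v.$$
It follows that $g_v(z^+)-g_v(z^-)\ge w_v-\lambda_v$, and so $e_v(z^+)-e_v(z^-)\le2\lambda_v$.

Extend $e_v$ to $\mathbb R^2$ by composing it with the projection onto the rectangle. This preserves its range and the bounds on its slopes. Finally, working up from the leaves, add constants to the internal outputs so that $\min e_v=0$. ∎

### A.2 Elementary networks

**Lemma A.2.** *Let $0<\tau<1/2$. Networks of size $C$ with $C\log(1/\tau)$-bit weights, without the final truncation, approximate each of the following within $\tau$:*

- *$\mathbb 1\{z\ge0\}$ for $|z|\ge\tau$, with values in $[0,1]$ for all $z$;*
- *$zz'$ and $\max(z,0)$ for $|z|,|z'|\le1/\tau$.*

*For $K\geq1$, any $K$-Lipschitz function on $[-K,K]^2$ bounded by $K$ is approximated uniformly within $\tau$ by a network of size $(K/\tau)^C$ with $C\log(K/\tau)$-bit weights.*

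*Proof.* For the indicator, use $\{1+\tanh(z/\tau^2)\}/2$. For products, polarize the expansion
$$\frac{\tanh(1+tz)+\tanh(1-tz)-2\tanh1}{t^2\tanh''(1)}=z^2+O(t^2z^4).$$
Multiplying $z$ by the indicator, at a polynomially smaller tolerance, gives $\max(z,0)$. For the last claim, use bilinear interpolation on a grid, which is a sum of products of hat functions. All these networks have bounded depth and polynomially bounded weights, so the weights can be rounded to the stated precision. ∎

## B Proof of Theorem 3.1.1

### B.1 Step I: Freezing small covariates

Keep the $k=\min\{d,\lceil\epsilon^{-2}\rceil\}$ covariates with the largest $a_j$. The others satisfy $\sum a_j^2\le\epsilon^2$. By (F.1), replacing them by independent copies changes $f$ by at most $\epsilon$ in root mean square. So some fixed values for them change $f$ by at most $\epsilon$ in $L^2(P)$.

Delete the frozen leaves, and absorb the resulting univariate maps into neighboring nodes. This leaves a binary tree with $k$ leaves and the same $a_j$. Apply Lemma A.1 to it.

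### B.2 Step II: Allocating accuracy

Put $\nu_v=(\sum_{j\in A_v}a_j^2)^{1/2}$, and name the children of $v$ so that $\nu_r\le\nu_l$. Then $\nu_l+\nu_r-\nu_v\ge\nu_r/2$. Telescoping shows that the sum of $\nu_r$ over all internal nodes is at most 2. Define
$$\mu_v=\lambda_v+\nu_r+1/k,\qquad\rho_v=\epsilon\sqrt{\mu_v}.$$
Then $\sum_v\mu_v\le4$.

We construct networks $\hat h_v$ in the covariates of $A_v$, with values in $[-4,4]$. Write $\Delta_v=\|\hat h_v-h_v\|$. At a leaf, round $a_j$ so that $\Delta_j\le\epsilon/k$. At an internal node we will achieve
$$\Delta_v^2\le\Delta_l^2+\Delta_r^2+\rho_v^2\tag{B.1}$$
with at most
$$C(\nu_r/\rho_v+1)(\lambda_v/\rho_v+1)\le C(\mu_v\epsilon^{-2}+1)\tag{B.2}$$
additional weights. Summing (B.1) and (B.2) over the tree gives error $C\epsilon$ and size $C\epsilon^{-2}$, as required.

Fix $v$ and write $\rho=\rho_v$. Let $U,U'$ be independent uniform variables on $[0,1]$, independent of $X$. For any real $y$, the rounded value $\rho\lfloor y/\rho+U\rfloor$ has mean $y$ and variance at most $\rho^2/4$.

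### B.3 Step III: Binning the lighter child

Put $B_0=\rho\lfloor\hat h_r/\rho+U\rfloor$. Then $\mathbb E(h_r-B_0)^2\le\Delta_r^2+\rho^2/4$.

Condition on $U$. Let $\psi$ be the least squares projection of $h_r$ onto the nondecreasing functions of the finitely valued variable $B_0$. Its error is at most that of $B_0$. Each value of $\psi$ can be perturbed in both directions without violating monotonicity, so $\mathbb E[h_r\mid\psi]=\psi$.

Put $z=(\psi-\mathbb Eh_r)/\nu_r$. By (F.1) and Jensen's inequality, $\mathbb Ez^4\le C$. For an integer $m$, let $B$ be $mz/(1+|z|)$ rounded toward zero. Then $B$ takes fewer than $2m$ values, and it determines $z$ up to an error of $(1+|z|)^2/m$. With $m=\lceil C\nu_r/\rho\rceil$ we get $\mathbb E\operatorname{Var}(\psi\mid B)\le\rho^2/4$. Averaging over $U$,
$$\mathbb E\operatorname{Var}(h_r\mid B,U)=\mathbb E(h_r-\psi)^2+\mathbb E\operatorname{Var}(\psi\mid B,U)\le\Delta_r^2+\rho^2/2.\tag{B.3}$$
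For fixed $U$, we may take $B$ to be a nondecreasing step function of $\hat h_r$, with jumps on the grid $\rho(\mathbb Z-U)$ and with each value having positive probability.

### B.4 Step IV: Orthogonality

For fixed $U$ and each value $i$ of $B$, define
$$\bar e_i(y)=\mathbb E[e_v(y,h_r)\mid B=i],\qquad \bar g_i(y)=\sigma_ly-\bar e_i(y),\qquad\hat e_i(y)=\rho\lfloor\bar e_i(y)/\rho+U'\rfloor .$$
The function $\bar g_i$ is 1-Lipschitz. The function $\bar e_i$ is monotone and 2-Lipschitz, with values in $[0,2\lambda_v]$. So $\hat e_i$ is a step function with at most $2\lambda_v/\rho+1$ jumps.

Put $\Phi=\sigma_l\hat h_l-\hat e_B(\hat h_l)$. Then
$$h_v-\Phi=\big[g_v(h_l,h_r)-\bar g_B(h_l)\big]+\big[\bar g_B(h_l)-\bar g_B(\hat h_l)\big]+\big[\hat e_B(\hat h_l)-\bar e_B(\hat h_l)\big].$$

Condition on $U$, $B$ and the covariates in $A_l$. By independence, the first bracket has mean zero. Its variance is at most $\operatorname{Var}(h_r\mid B,U)$, since $g_v$ is 1-Lipschitz. The second bracket is fixed by this conditioning and is at most $|h_l-\hat h_l|$ in absolute value. The third has mean zero and variance at most $\rho^2/4$ given $(X,U)$.

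The three brackets are therefore orthogonal, and (B.3) gives
$$\mathbb E(h_v-\Phi)^2\le\Delta_l^2+\Delta_r^2+3\rho^2/4.$$
Truncating $\Phi$ to $[-3,3]$ does not increase this error.

### B.5 Step V: Passing to a network

Write $\Phi=\sigma_l\hat h_l-\sum_i\mathbb 1\{B=i\}\hat e_i(\hat h_l)$. Replace the indicators, the products and the truncation by the networks of Lemma A.2 with tolerance $\tau=c\rho^4$, and round all coefficients and thresholds within $\tau$. The result $\hat h_v$ has values in $[-4,4]$. It uses the number of new weights in (B.2), each with $C\log(1/\rho)$ bits.

The network is within $C\tau/\rho^2$ of the truncated $\Phi$, unless $\hat h_l$ or $\hat h_r$ is within $2\tau$ of one of its thresholds. For $\hat h_r$, this has probability at most $4\tau/\rho$ over $U$. For $\hat h_l$ and each $i$, it has probability at most $8\tau/\rho$ over $U'$, because $\bar e_i$ is 2-Lipschitz. There are at most $C/\rho$ values of $i$.

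So the mean squared error increases by at most $C\tau/\rho^2\le\rho^2/4$. Some fixed value of $(U,U')$ now gives (B.1). ∎

## C Proof of Theorem 3.1.2

For part (i), we smooth the nodes and then remove the smoothing by a short sequence of Newton steps. Each step is computed by sampling. Let $L=\log(1/\epsilon)\geq1$, and use the representation of Lemma A.1.

### C.1 Step I: Smoothing

Let $\xi_l,\xi_r$ be independent with density $e^{-|t|}/2$. For $0\le\eta\le30$, put
$$g_v^\eta(p)=\mathbb E\,g_v(p_l+\eta W_l\xi_l,\ p_r+\eta W_r\xi_r)=\sigma\cdot p-e_v^\eta(p).$$
Let $h_v^\eta$ be the outputs of the tree with these node functions. They are continuous in $\eta$, with $h_v^0=h_v$ and $|h_v^\eta|\le3W_v$.

For $\eta>0$, the function $g_v^\eta(p)$ is continuously differentiable in $(p,\eta)$. For a child $c$ of $v$, write $\partial_cg_v^\eta=\sigma_c(1-\beta_c)$. The variation of $e_v$ along a coordinate line is at most $2\lambda_v$, so
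$$0\le\beta_c\le\min(2,t_c),\qquad t_c:=\frac{\lambda_v}{\eta W_c}.\tag{C.1}$$
Define the damping $\omega_c=1-|\partial_cg_v^\eta|=\min(\beta_c,2-\beta_c)$.

Each of $\beta_c$, $2-\beta_c$ and $e_v^\eta$ is the integral of a nonnegative function against the smoothing density. Moving from $q$ to $p$ changes that density by a factor of at most $\exp\{\sum_c|p_c-q_c|/(\eta W_c)\}$. Since $e^{1/5}-1<1/4$,
$$|\beta_c(p)-\beta_c(q)|\le\omega_c(q)/4\quad\text{if }|p_l-q_l|\le\eta W_l/10\text{ and }|p_r-q_r|\le\eta W_r/10.\tag{C.2}$$

### C.2 Step II: Smoothing errors do not accumulate

We claim that
$$|\partial_\eta h_v^\eta|\le4W_v\log\{1/\min(\eta,\epsilon)\}.\tag{C.3}$$
Put $R=2\log\{1/\min(\eta,\epsilon)\}$, so that $R\geq2$ and $Re^{-R}\le\eta$. We have $\partial_\eta g_v^\eta=\sum_cW_c\,\mathbb E[\xi_c\,\partial_cg_v]$, where $\partial_cg_v$ is evaluated at the perturbed point.

Split each expectation according to whether $|\xi_c|\le R$. By symmetry, a constant may be subtracted from $\partial_cg_v$ in either part. On the first part, subtract $1$ or $-1$. The two choices give the bounds $R\beta_c$ and $R(2-\beta_c)$, hence the bound $R\omega_c$.

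On the second part, subtract $\sigma_c$, which leaves $-\partial_ce_v$. Since $|t|e^{-|t|}\le Re^{-R}$ for $|t|>R$, this part is at most $Re^{-R}\lambda_v/(\eta W_c)\le\lambda_v/W_c$ in absolute value.

The chain rule now gives
$$|\partial_\eta h_v^\eta|\le\sum_c\big\{(1-\omega_c)|\partial_\eta h_c^\eta|+\omega_cRW_c\big\}+2\lambda_v.$$
By induction, $|\partial_\eta h_v^\eta|\le RW_v+2\Lambda_v$. With (A.1) this proves (C.3).

### C.3 Step III: One Newton step

Fix $x$ and $\eta\in[\epsilon,30]$. Suppose we have numbers $q_u$ with
$$|q_u-h_u^\eta(x)|\le\eta W_u/10\qquad\text{for every node }u.\tag{C.4}$$
Linearize each node $v$ at $q=(q_l,q_r)$ by setting
$$N_j=a_jx_j,\qquad N_v=g_v^\eta(q)+\sum_c\partial_cg_v^\eta(q)\,(N_c-q_c).$$
By (C.2), the linearization error at $(h_l^\eta,h_r^\eta)$ is at most $\sum_c\omega_c(q)\eta W_c/40$. Therefore
$$|N_v-h_v^\eta|\le\sum_c\big\{(1-\omega_c(q))|N_c-h_c^\eta|+\omega_c(q)\,\eta W_c/40\big\}.$$
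By induction, whatever the depth,
$$|N_v-h_v^\eta(x)|\le\eta W_v/40.\tag{C.5}$$

### C.4 Step IV: Computing the step by sampling

Fix $v$. Unrolling the linear recursion gives
$$N_v=\sum_{u\preceq v}\Pi_uy_u,\qquad\Pi_u=\prod_{w:\,u\preceq w\prec v}\sigma_w(1-\beta_w).$$
Here $y_j=a_jx_j$ at a leaf, and $y_u=-e_u^\eta+\sum_c\sigma_c\beta_cq_c$ at an internal node. All functions are evaluated at the corresponding numbers $q$.

Set $\lambda_j=a_j$ at the leaves, so that $\sum_{u\preceq w}\lambda_u\le2W_w$ for every $w$. Since $|q_c|\le6W_c$, (C.1) gives $|y_u|\le C\lambda_u/\epsilon$. Also $|\Pi_u|\le1$.

Let $T_u=\sum_{u\preceq w\prec v}t_w$. Then
$$\sum_{u\preceq v}\lambda_uT_u\le\sum_{w\prec v}2W_wt_w\le4W_v/\epsilon.$$
Discard the terms with $T_u>\epsilon^{-4}$. Their total $\lambda$-weight is at most $4\epsilon^3W_v$, so $N_v$ changes by at most $C\epsilon^2W_v$.

Let $m=\lceil\epsilon^{-16}\rceil$. Estimate the remaining sum by importance sampling, drawing $m$ nodes $u$ independently with probabilities proportional to $\lambda_u$. Each reweighted term is at most $CW_v/\epsilon$ in absolute value.

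For each drawn $u$, estimate $\Pi_u$ as follows.

- Keep the product of the signs, which is a constant.
- Keep all factors with $t_w\ge1/2$. There are at most $2\epsilon^{-4}$ of them.
- For the other factors, $-2t_w\le\log(1-\beta_w)\le0$. Estimate the sum of these logarithms from $m$ draws with probabilities proportional to $t_w$, and exponentiate.

The reweighted logarithms lie in $[-2\epsilon^{-4},0]$, where the exponential is 1-Lipschitz. By (F.1), each $\Pi_u$ is estimated within $\epsilon^3$ except with probability $2\exp(-c\epsilon^{-2})$. Applying (F.1) also to the outer average, we estimate $N_v/W_v$ within $C\epsilon^2$ except with probability $e^{-1/\epsilon}$.

The law of the draws does not depend on $x$ or on the numbers $q_u$. Once the draws are fixed, the estimate uses at most $\epsilon^{-C}$ covariates and normalized values $q_u/W_u\in[-6,6]$.

We now turn it into a network. The quantities $y_u/\lambda_u$, $1-\beta_w$ and, for $0<t_w<1/2$, $\log(1-\beta_w)/t_w$ each depend on at most two of these inputs. By (C.1) and the density ratio bound preceding (C.2), they are bounded and Lipschitz with constant $C\epsilon^{-2}$.

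The remaining operations are sums with polynomially bounded coefficients, the map $z\mapsto\min(1,e^z)$, and products in which all factors but one lie in $[-1,1]$. These operations amplify errors by at most $\epsilon^{-C}$. Apply Lemma A.2 with tolerance a sufficiently high power of $\epsilon$. This computes the estimate within $\epsilon^2$ by a network of size $\epsilon^{-C}$ with $CL$-bit weights.

### C.5 Step V: Iteration

Put $\eta_i=30\{1-1/(200L)\}^i$, and let $I$ be the last index with $\eta_I\ge\epsilon$. Then $I\le CL^2$ and $\eta_I\le2\epsilon$.

Define random networks $Z_{v,i}$ recursively. Apply Step IV with $\eta=\eta_i$ and fresh draws, supplying $Z_{u,i-1}$ as the input $q_u/W_u$. At stage $0$, supply zeros, which satisfy (C.4) because $\eta_0=30$. Each stage multiplies the size by at most $\epsilon^{-C}$, so all these networks have size at most $\exp(CL^3)$.

Fix $x$. Call $Z_{v,i}$ *accurate* if it is within $\eta_i/20$ of $h_v^{\eta_i}(x)/W_v$. By (C.3), an accurate value is within $\eta_i/20+\eta_i/50\le\eta_{i+1}/10$ of $h_v^{\eta_{i+1}}(x)/W_v$. It therefore satisfies (C.4) at the next stage.

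Let $p_i$ be the largest probability, over $v$ and $x$, that $Z_{v,i}$ is inaccurate. To bound it, generate the stage $i-1$ values for all nodes, and replace the inaccurate ones by $h_u^{\eta_i}(x)/W_u$. These inputs satisfy (C.4) and are independent of the new draws. By (C.5) and Step IV, the output has error at most $\eta_i/40+C\epsilon^2\le\eta_i/20$, except with probability $e^{-1/\epsilon}$.

The replacement matters only if an inaccurate input is used. Hence
$$p_0\le e^{-1/\epsilon},\qquad p_i\le e^{-1/\epsilon}+\epsilon^{-C}p_{i-1}.$$
For small $\epsilon$ this gives $p_I\le\exp(CL^3-1/\epsilon)\le\epsilon^2$.

Integrating (C.3) shows that $|h_{\rm root}^{\eta_I}-h_{\rm root}|\le C\epsilon L$. Multiply $Z_{{\rm root},I}$ by $W_{\rm root}$, add the constant from Lemma A.1, and truncate. The resulting random network has mean squared error at most $C\epsilon^2L^2$ at every $x$. By Fubini's theorem, for any $P$ some realization has $L^2(P)$ error at most $C\epsilon L$. Replacing $\epsilon$ by $\epsilon^2$ proves (i).

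### C.6 Independent groups

Apply Step I of Appendix B to whole groups, giving each group the weight $\sum a_j$ of its members. At most $k$ covariates remain.

At each node, let $r$ be a child with no more leaves than its sibling. Each leaf lies below at most $\log_2k$ such children, so the sum of $W_r$ over the nodes is at most $\log_2k$. Put
$$\rho_v=\epsilon\,(\lambda_v+W_r/\log_2k+1/k),\qquad\text{so that }\sum_v\rho_v\le3\epsilon.$$

Let $B$ be $\rho_v\lfloor\hat h_r/\rho_v+U\rfloor$ truncated to $[-3W_r,3W_r]$. Then $|h_r-B|\le|h_r-\hat h_r|+\rho_v$. Define $\Phi$ as in Appendix B, with $e_v(y,i)$ in place of $\bar e_i(y)$. The Lipschitz property gives, without any independence,
$$|h_v-\Phi|\le|h_l-\hat h_l|+|h_r-\hat h_r|+2\rho_v.$$
Step V of Appendix B then yields $\Delta_v\le\Delta_l+\Delta_r+3\rho_v$. Each node uses at most $C(W_r/\rho_v+1)(\lambda_v/\rho_v+1)\le C\epsilon^{-2}\log k$ weights. Summing over the nodes proves (ii). ∎

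## D Proofs of Theorems 3.1.3 and 3.2.1

### D.1 Estimation

For a network $g$, the excess loss $(Y-g(X))^2-(Y-f_\star(X))^2$ is bounded by 4 in absolute value. Its mean is $\|g-f_\star\|^2$, and its variance is at most $16\|g-f_\star\|^2$.

Apply (F.2) with $t=\ell(g)+\log(4/\alpha)$ and take a union bound. With probability at least $1-\alpha/2$, for all $g$, the empirical mean of the excess loss is within $\frac12\|g-f_\star\|^2+22t/n$ of its expectation. By (2), every $g$ then satisfies
$$\tfrac12\|\hat f_n-f_\star\|^2+\frac{3\ell(\hat f_n)}n\le\tfrac32\|g-f_\star\|^2+\frac{47\ell(g)+44\log(4/\alpha)}n.$$

If $r_n=1$, take $g=0$. Otherwise, take $g$ from Theorem 3.1.1 or 3.1.2 with $\epsilon=r_n/3$. In each case (1) gives $\ell(g)/n\le Cr_n^2$, provided that the constant $c$ in the table is small enough. Hence
$$\|\hat f_n-f_\star\|^2+\ell(\hat f_n)/n\le Cr_n^2.\tag{D.1}$$
This proves Theorem 3.1.3. ∎

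### D.2 Testing

Taylor's theorem gives $|D_jf_\star-\partial_jf_\star|\le C\delta^{s-1}$. Integrating over $x_j$ and using the conditional density bounds gives $\|D_jg\|\le C\|g\|/\delta$ for every $g$. On the event (D.1), therefore,
$$\|D_j\hat f_n-\partial_jf_\star\|\le C(r_n/\delta+\delta^{s-1}).$$

Let $\|\cdot\|_n$ be the empirical $L^2$ norm. If $|\phi|\le K$, then (F.2) applied to $\phi^2$ gives
$$\big|\,\|\phi\|_n-\|\phi\|\,\big|\le3K\sqrt{t/n}$$
with probability at least $1-2e^{-t}$. Use this for all $\phi=D_jg$, with $K=C/\delta$ and $t=\ell(g)+\log(4d/\alpha)$. The total failure probability is at most $\alpha/2$.

By (D.1) and the bound $(\log d)/n\le Cr_n^2$, the deviation at $g=\hat f_n$ is at most $Cr_n/\delta$. Substituting $\delta=r_n^{1/s}/2$ proves Theorem 3.2.1. ∎

## E Proof of Theorem 3.3.1

Let $Y\in\{-1,1\}$ have conditional mean $f(X)$. Relative to $f=0$, the likelihood ratio of the sample is $\mathcal L_f=\prod_i\{1+Y_if(X_i)\}$. Thus $\mathbb E_0[\mathcal L_f\mathcal L_{f'}]=(1+\langle f,f'\rangle)^n$.

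Put $k=\lceil\sqrt{n/\log d}\,\rceil$. Form $k$ disjoint blocks of $m=\lfloor(d-1)/k\rfloor$ indices from $\{2,\dots,d\}$. Draw one index $J_i$ uniformly from each block, independently, and let
$$Z_J=k^{-1/2}\sum_{i=1}^k(x_{J_i}-\tfrac12).$$
With $N=\lceil k^{1/(2s)}\rceil$ and a small constant $c_0\le1/2$, define
$$f_J=c_0k^{-1/2}Z_J\quad\text{for (i)},\qquad f_J=c_0k^{-1/2}\sin(Z_J)\sin(2\pi Nx_1)\quad\text{for (ii)}.$$

Both functions have binary tree representations, and each selected covariate has $a_j\le c_0/k$. In (ii), the derivatives in $x_1$ up to order $m_s$ and the Hölder constant are at most $Cc_0k^{-1/2}N^s\le Cc_0$. The same bound holds in the other coordinates. So all the assumptions hold when $c_0$ is small.

Suppose $J$ and $J'$ share $q$ indices. Write $Z_J=A+V$ and $Z_{J'}=A+V'$, where $A,V,V'$ are independent and symmetric, and $\mathbb EA^2=q/(12k)$. Then
$$\mathbb E[Z_JZ_{J'}]=\mathbb EA^2,\qquad\mathbb E[\sin Z_J\sin Z_{J'}]=\mathbb E[\sin^2A]\,(\mathbb E\cos V)^2\le\mathbb EA^2.$$
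In both cases $0\le\langle f_J,f_{J'}\rangle\le c_0^2q/k^2$.

For independent $J$ and $J'$, the overlap $q$ is binomial with parameters $k$ and $1/m$. The mixture $\bar{\mathcal L}=\mathbb E_J\mathcal L_{f_J}$ therefore satisfies, for large $n$,
$$\mathbb E_0\bar{\mathcal L}^2\le\mathbb E\,e^{nc_0^2q/k^2}\le\exp\Big(\frac km\,d^{c_0^2}\Big)\le\exp\big(2d^{-1/4}\big)\longrightarrow1.$$
Here we used $k/m\le2n/d\le2d^{-1/2}$. By (F.3), every event has the same probability under $f=0$ and under the mixture, up to $o(1)$.

For (i), $\|f_J\|=c_0/\sqrt{12k}$ for all $J$. Consider the event $\|\tilde f\|\ge c_0/\sqrt{48k}$. On this event the error under $f=0$ is at least $c_0/\sqrt{48k}$. Off it, the error under every $f_J$ is at least that large. One of the two cases has probability at least $1/2-o(1)$, and $k\le2\sqrt{n/\log d}$. This proves (i).

For (ii), $\mathbb E\cos(2Z_J)=\{\sqrt k\sin(1/\sqrt k)\}^k\le e^{-1/6}$, so $\mathbb E\sin^2Z_J\ge c$. Every $f_J$ then has
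$$\zeta_1\ge cN^2/k\ge c(\log d/n)^{(s-1)/(2s)}.$$
The average power of a level-$\alpha$ test over these alternatives is at most $\alpha+o(1)$. ∎

## F Additional theorems

The first two results are in Boucheron et al. (2013).

**Bounded differences.** Let $F$ be a function of independent arguments, and suppose that changing the $i$th argument changes $F$ by at most $a_i$. Then
$$\operatorname{Var}F\le\tfrac14\sum_ia_i^2,\qquad\mathbb P(|F-\mathbb EF|\ge t)\le2\exp\Big(-2t^2\Big/\sum_ia_i^2\Big).\tag{F.1}$$

**Bernstein's inequality.** Let $\xi_1,\dots,\xi_n$ be independent and identically distributed, with variance at most $V$ and $|\xi_i-\mathbb E\xi_i|\le K$. With probability at least $1-2e^{-t}$,
$$\Big|\frac1n\sum_i\xi_i-\mathbb E\xi_1\Big|\le\sqrt{\frac{2Vt}n}+\frac{2Kt}{3n}.\tag{F.2}$$

**Second moment bound** (see Ingster and Suslina, 2003). If $Q$ has density $\mathcal L$ with respect to $Q_0$, then
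$$\sup_A|Q(A)-Q_0(A)|\le\tfrac12\big(\mathbb E_{Q_0}\mathcal L^2-1\big)^{1/2}.\tag{F.3}$$
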